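\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage[numbers]{natbib}
\usepackage{amsmath, amssymb, amsthm}

\newtheorem{condition}{Condition}[section]
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\DeclareMathOperator{\pr}{P}
\DeclareMathOperator{\Reg}{Reg}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\artanh}{artanh}
\newcommand{\tp}{^{\intercal}}
\newcommand{\Rran}{\mathcal{R}_{\mathrm{ran}}}
\newcommand{\Rtar}{\mathcal{R}_{\mathrm{tar}}}

\title{Minimax Regret of Treatment Regime Estimation Under Nonadherence with a Small Validation Sample}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Treatment regimes can be corrected for nonadherence by ascertaining the treatment actually taken by $m$ of the $n$ patients in a study. We determine how well any such correction can perform. We consider trials with balanced randomization, a bounded outcome, and a contrast that is linear in the tailoring variables, one of which is continuous. The probability of nonadherence is an arbitrary function of these variables, bounded by $\varepsilon<1/2$. For a single decision whose boundary has $p$ parameters, with random validation and $n^{1/3}\ll m\ll n$, the minimax regret is asymptotic to $p\sqrt{\varepsilon(1-\varepsilon)}/\{\pi(1-2\varepsilon)^2\sqrt{nm}\}$. It is attained without an adherence model, whereas the modified G-estimator of Spicker, Wallace and Yi, with its recommended weights, can have regret of order $1/m$ under a correct one. If the analyst chooses whom to validate, the minimax regret has order $n^{-2/3}(1+m)^{-1/3}$, and for $1\ll m\ll n$ we find the exact constant and a design attaining it. These gains do not extend to earlier decisions. In a two-stage model the minimax regret has order $1/(1+m)$ for every $n$, however the validated patients are chosen, even if adherence is governed by a single unknown constant.
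\end{abstract}

\section{Introduction}
A dynamic treatment regime (DTR) recommends a treatment at each of several decision points, using what is then known about the patient \citep{Murphy,Robins}. The studies from which DTRs are learned usually record what was prescribed, and patients do not always take it. Spicker, Wallace and Yi \citep{SWY} recently adapted G-estimation to this problem. They replace the unobserved treatment by its conditional probability, fitted on a validation sample in which the true treatment has been ascertained, and obtain consistent and asymptotically normal estimators when the adherence model is correct.

Their work raises two related questions. The first is how much validation is needed. They examine this by simulation, validating between $10\%$ and $50\%$ of the patients, but ascertaining treatment is expensive and a large study may afford a much smaller fraction. The second is whether the reliance on a correct adherence model, which they identify as a limitation, can be removed. We answer both in terms of \emph{regret}, the expected outcome lost by following an estimated regime instead of the optimal one. Throughout, $n$ is the size of the study and $m$ the number of validated patients.

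For a single decision with a linear contrast, the two extreme cases are familiar. When all treatments are observed the problem is parametric and the regret has order $1/n$; see \citep{Azriel} for the associated design theory. When none are observed, Cui and Tchetgen Tchetgen \citep{Cui} show that the optimal rule is still identified, provided prescription makes treatment more likely. The rule can then be estimated by a maximum score criterion \citep{Manski}, which converges at the cube-root rate and has regret of order $n^{-2/3}$ \citep{KimPollard,Kitagawa}. Smoothness assumptions permit faster rates for such criteria \citep{Horowitz}. Between the extremes lies the theory of two-phase studies, which provides efficient estimators \citep{RRZ} and optimal designs \citep{Tao,Lotspeich} for regular parameters. Regret has also recently been studied when outcomes, rather than treatments, are partly verified \citep{Surrogate}. We know of no minimax result for partly validated treatment.

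We obtain the order of the minimax regret for all $n$ and $m$, in a balanced trial with bounded outcomes, a linear contrast, and unmodelled nonadherence whose probability is bounded away from one half. With random validation the order is $\min\{n^{-2/3},(nm)^{-1/2}\}$. Validation therefore starts to matter at $m\approx n^{1/3}$, and beyond that point the effective sample size is the geometric mean of $n$ and $m$. If patients can be selected for validation, the order is $n^{-2/3}(1+m)^{-1/3}$. In both cases we find the exact constant throughout the range between the extremes, and attain it by weighting the G-estimating equation toward the decision boundary. We then show that with two stages the unvalidated patients do not improve the minimax order at all. Thus the order $1/m$ can be improved by an unbounded factor at the final decision, and in general cannot be improved at the decision before it.

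\section{Methodology}
\subsection{Treatment Rules and Nonadherence}
We begin with one decision. Each of $n$ independent and identically distributed patients has tailoring variables $X$, a prescribed treatment $A^*\in\{0,1\}$, a true treatment $A\in\{0,1\}$, and an outcome $Y$, with larger values preferred. Write $X=(T,Z\tp)\tp$, where $T$ is a scalar and $Z\in\mathbb{R}^p$ has first coordinate $1$. We fix the law of $X$, a closed ball $\Theta\subset\mathbb{R}^p$ of positive radius, and constants $0<b_{\min}\le b_{\max}\le 1/2$ and $0<\varepsilon<1/2$. Euclidean length is denoted by $|\cdot|$.

\begin{condition}\label{cond:x}
The vector $Z$ is bounded, $E[ZZ\tp]$ is nonsingular, and $|\theta\tp Z|\le1/2$ for all $\theta\in\Theta$. Given $Z=z$, the variable $T$ has a density $f(\cdot\mid z)$ on $[-1,1]$ that is bounded, bounded away from zero, and Lipschitz, all uniformly in $z$.
\end{condition}

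This condition places some patients near every candidate decision boundary. The coordinates of $Z$ may be discrete.

\begin{condition}\label{cond:y}
We have $\pr(A^*=1\mid X)=1/2$, $Y\in[0,1]$, and
\[
E[Y\mid X,A^*,A]=\nu(X)+AC(X),\qquad C(X)=b(T-\theta\tp Z),
\]
for some function $\nu$, some $b\in[b_{\min},b_{\max}]$, and some $\theta\in\Theta$.
\end{condition}

As in \citep{SWY}, the prescription has no predictive value once the true treatment is known, the form of the contrast $C$ is known, and $C$ is interpreted causally under the usual assumption of no unmeasured confounding. The treatment-free component $\nu$ is unrestricted. We also write $C(X)=X\tp\psi$, with $\psi=(\psi_T,\psi_Z\tp)\tp=b(1,-\theta\tp)\tp$.

\begin{condition}\label{cond:a}
Almost surely, $\pr(A\ne A^*\mid X)\le\varepsilon$.
\end{condition}

This condition takes the place of an adherence model. Let $\mathcal{P}$ be the set of laws that have the given distribution of $X$ and satisfy Conditions~\ref{cond:y} and \ref{cond:a}. Define
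\[
W=(2A^*-1)(2Y-1),\quad D=(2A^*-1)(2A-1),\quad \delta=1-2\varepsilon,\quad \sigma^2=1-\delta^2=4\varepsilon(1-\varepsilon).
\]
The variable $W\in[-1,1]$ is always observed. The variable $D$, which is $1$ for an adherent patient and $-1$ otherwise, is observed only on validation. Put $\Delta(X)=E[D\mid X]$. Averaging over the two prescriptions gives
\begin{equation}\label{eq:moments}
E[W\mid X]=\Delta(X)C(X),\qquad \delta\le\Delta(X)\le1,\qquad E[(D-\delta)^2\mid X]=1-2\delta\Delta(X)+\delta^2\le\sigma^2.
\end{equation}
Our upper bounds use the outcome and adherence models only through \eqref{eq:moments} and the form of $C$. They therefore apply also to the final decision of a multistage trial, provided that its prescription is a fair coin independent of the past and its contrast involves only observed variables.

\subsection{Validation Designs and Minimax Regret}
The analyst sees $(X,A^*,Y)$ for all $n$ patients. Under \emph{random validation}, $A$ is also revealed for a simple random sample of size $m$. Under \emph{targeted validation}, the analyst reveals $A$ for at most $m$ patients, one at a time. Each choice may be randomized and may depend on everything seen so far, including the outcomes.

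The regret of a rule $d$, a function from tailoring variables to $\{0,1\}$, is
\[
\Reg(d)=E\big[C(X)\{I(C(X)>0)-d(X)\}\big],
\]
where $X$ belongs to a new patient. We write $\Rran(n,m)$ and $\Rtar(n,m)$ for the infimum of $\sup_{\mathcal{P}}E[\Reg(\widehat d)]$ under the two schemes. The infimum is over all estimated rules $\widehat d$, linear or not, and in the targeted case over all designs as well. We use $\sim$ for a ratio tending to one, and $\asymp$ for a ratio bounded between positive constants that do not depend on $n$ or $m$.

\subsection{Modified G-Estimation with a Small Validation Sample}
With the weights recommended in \citep{SWY}, and granting knowledge of $\nu$, the modified G-estimator solves
\begin{equation}\label{eq:swy}
\sum_{i=1}^n X_i\big(A_i^*-\tfrac12\big)\big\{Y_i-\widehat{\pr}(A=1\mid X_i,A_i^*)X_i\tp\psi-\nu(X_i)\big\}=0.
\end{equation}
The sampling error of the fitted adherence probabilities can pass directly into the rule.

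\begin{proposition}\label{prop:swy}
Let $Z=1$ and let $T$ be uniform on $[-1,1]$. Suppose that $A^*$ is an independent fair coin, that $A\ne A^*$ with probability $\varepsilon$ independently of $(T,A^*)$, and that $Y$ is Bernoulli with conditional mean $1/2+(A-1/2)bT$. Fit the correctly specified model $\pr(A\neq A^*\mid X,A^*)=(1-\alpha_0-\alpha_1T)/2$ by least squares under random validation. If $m\to\infty$ and $m/n\to0$, then the rule $\widehat d(X)=I(X\tp\widehat\psi>0)$ obtained from \eqref{eq:swy} satisfies
\[
m\Reg(\widehat d)\stackrel{d}{\longrightarrow}\frac{b\sigma^2}{12\delta^2}\chi^2_1.
\]
\end{proposition}

\section{Minimax Regret with Nonadherence}
\subsection{Random Validation}
Our first result shows how far the order $1/m$ can be improved.

\begin{theorem}\label{thm:random}
Under Conditions~\ref{cond:x}--\ref{cond:a}, if $m/n^{1/3}\to\infty$ and $m/n\to0$, then
\begin{equation}\label{eq:random}
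\Rran(n,m)\sim\frac{p\,\sigma}{2\pi\delta^2\sqrt{nm}}=\frac{p\sqrt{\varepsilon(1-\varepsilon)}}{\pi(1-2\varepsilon)^2\sqrt{nm}}.
\end{equation}
Moreover, $\Rran(n,m)\asymp\min\{n^{-2/3},(nm)^{-1/2}\}$ over all $n\ge1$ and $0\le m\le n$.
\end{theorem}

The constant in \eqref{eq:random} depends neither on the law of the tailoring variables nor on the size of the treatment effect. The two sources of data are also worth more together than apart. At $m=n^{2/3}$, a parametric analysis of the validated patients and a maximum score analysis of all patients each have regret of order $n^{-2/3}$, while the minimax regret has order $n^{-5/6}$.

An informal calculation explains the rate. Suppose we use only patients within distance $h$ of the boundary. Noise in the outcomes contributes about $1/(nh)$ to the squared error of the estimated boundary. If adherence differs by $x$ between the two sides, the apparent boundary moves by only about $hx$, because adherence multiplies a contrast of size $h$. The window contains about $mh$ validated patients, so uncertainty about $x$ contributes about $h^2/(mh)$. The two contributions balance at $h=\sqrt{m/n}$.

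The lower bound does not require rough adherence mechanisms.

\begin{corollary}\label{cor:smooth}
Fix an integer $s\ge1$, and restrict $\mathcal{P}$ to laws for which all partial derivatives of $x\mapsto\pr(A\ne A^*\mid X=x)$ of orders $1,\dots,s$ are bounded by a given positive constant on a bounded box containing the support of $X$. Then \eqref{eq:random} still holds if $m/n^{(2s+1)/(2s+3)}\to\infty$ and $m/n\to0$.
\end{corollary}

\subsection{Targeted Validation}
Querying near a decision boundary is a standard idea in active learning \citep{Castro}. Here the outcomes are already known, and a query mainly informs us about adherence. An optimal design must allocate these queries both across the boundary and along it. To describe the latter allocation, let
\[
f_\theta(Z)=f(\theta\tp Z\mid Z),\qquad \Sigma_\theta=E[f_\theta(Z)ZZ\tp],
\]
and let $L_\theta$ be the $p\times p$ matrix minimizing the strictly convex function
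\begin{equation}\label{eq:convex}
L\longmapsto \tfrac13E[f_\theta(Z)|LZ|^3]-\tr(\Sigma_\theta^{1/2}L).
\end{equation}
Set $g_\theta(Z)=|L_\theta Z|$, $\gamma_\theta=E[f_\theta(Z)g_\theta(Z)^3]$, and $\gamma=\max_{\theta\in\Theta}\gamma_\theta$. For a simple threshold rule, where $Z=1$, this gives $\gamma_\theta^{4/3}=f(\theta)^{1/3}$.

\begin{theorem}\label{thm:targeted}
Under Conditions~\ref{cond:x}--\ref{cond:a}, if $m\to\infty$ and $m/n\to0$, then
\begin{equation}\label{eq:targeted}
\Rtar(n,m)\sim\frac{\gamma^{4/3}}{2\delta^2}\left(\frac{\sigma^2}{3b_{\min}\,n^2m}\right)^{1/3}.
\end{equation}
Moreover, $\Rtar(n,m)\asymp n^{-2/3}(1+m)^{-1/3}$ over all $n\ge1$ and $0\le m\le n$.
\end{theorem}

In order of magnitude, $m$ targeted validations are worth $n^{1/3}m^{2/3}$ random ones. In a large study, a number of targeted validations that does not grow with $n$ reduces the minimax regret by any prescribed factor. The lower bound allows fully sequential, outcome-dependent selection, but the constant is attained in two waves, with the second selecting patients by their tailoring variables alone.

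\subsection{Locally Weighted G-Estimation}\label{sec:estimator}
The following procedure attains \eqref{eq:random} and \eqref{eq:targeted}, up to a factor tending to one as a tuning constant $\eta\in(0,1/4)$ tends to zero.

\emph{Step 1.} Set aside $n_0=\lceil\eta n\rceil$ pilot patients and validate $m_0=\lceil\eta m\rceil$ of them, all chosen without looking at the data. Let $\widetilde\theta$ maximize $\sum W_iI(T_i>\theta\tp Z_i)$ over $\Theta$, the sum being over the pilot patients. Solve $\sum X_i(W_i-D_iX_i\tp\psi)=0$ over the validated pilot patients, and let $\widetilde b$ be the point of $[b_{\min},b_{\max}]$ nearest to the resulting $\psi_T$, or $b_{\min}$ if the system is singular.

\emph{Step 2.} Put $n_1=n-n_0$, $m_1=(1-2\eta)m$, and $\widetilde U=T-\widetilde\theta\tp Z$. We define a bandwidth $\widetilde h$, a weight $\omega(X)$, and a validation probability $\rho(X)$. For random validation, take
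\begin{equation}\label{eq:weights-random}
\rho=\frac{m_1}{n_1},\qquad \widetilde h=\frac{\sqrt\rho}{\sigma\widetilde b},\qquad \omega=\frac{1}{1+\widetilde U^2/\widetilde h^2}.
\end{equation}
For targeted validation, take $\widetilde h^3=3m_1/\{(1+3\eta)n_1\sigma^2\widetilde b^2\gamma_{\widetilde\theta}\}$, $k=\widetilde h g_{\widetilde\theta}(Z)$, and
\begin{equation}\label{eq:weights-targeted}
\rho=\sigma^2\widetilde b^2(|\widetilde U|+\eta k)(k-|\widetilde U|)_+,\qquad \omega=(1-|\widetilde U|/k)_+.
\end{equation}
In the regimes of \eqref{eq:random} and \eqref{eq:targeted}, $\rho\le1$ for large $n$. For the remaining $n_1$ patients, draw independent $R_i\sim\text{Bernoulli}(\rho(X_i))$. If $\sum R_i>m-m_0$, stop and return $\widetilde\theta$. Otherwise validate those with $R_i=1$.

\emph{Step 3.} Summing over the remaining patients with $\omega(X_i)>0$, let $\widehat\psi$ solve
\begin{equation}\label{eq:estimator}
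\sum_i\omega(X_i)X_i\big(W_i-\widehat D_iX_i\tp\psi\big)=0,\qquad \widehat D_i=\delta+\frac{R_i(D_i-\delta)}{\rho(X_i)}.
\end{equation}
Return $\widehat\theta=\widetilde\theta-(\widehat\psi_Z+\widehat\psi_T\widetilde\theta)/\widetilde b$, unless the system is singular or $|\widehat\theta-\widetilde\theta|>\widetilde h$, in which case return $\widetilde\theta$. A returned value $\theta'$ defines the rule $d_{\theta'}(X)=I(T>{\theta'}\tp Z)$.

Under \eqref{eq:weights-random}, the validated set is independent of the data and has size at most $m$. After relabelling patients, the procedure can therefore be run on a simple random validation sample. It does not use the law of $X$, which enters the targeted version only through \eqref{eq:convex}.

The variable $\widehat D$ is an augmented inverse probability weighted version of $D$, in the manner of \citep{RRZ}, and $\omega$ is essentially an inverse variance weight. When validation is scarce, this weight concentrates at the decision boundary and acts as a kernel. Random validation produces the Cauchy kernel, which accounts for the factor $\pi$ in \eqref{eq:random}. Targeted validation produces the triangular kernel, familiar from minimax linear estimation \citep{Sacks}. As $\eta\to0$, the design \eqref{eq:weights-targeted} has one mode on each side of the boundary and vanishes on the boundary itself, where adherence does not affect the mean outcome.

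\subsection{Earlier Stages}
At the final decision, an error about adherence multiplies the contrast, and so does little harm near the boundary. At an earlier decision it also enters additively, through the pseudo outcome that accounts for optimal future treatment. We now show that no method can avoid the resulting loss.

Consider trajectories $(X_1,A_1^*,A_1,X_2,A_2^*,A_2,Y)$ with scalar $X_j\in[-1,1]$ and $Y\in[0,1]$. Let $H_2=(X_1,A_1,X_2)$. Validating a patient reveals both $A_1$ and $A_2$.

\begin{condition}\label{cond:two}
Each $A_j^*$ is a fair coin independent of the preceding variables, and given those variables, $A_j\ne A_j^*$ with probability at most $\varepsilon$. Each $X_j$ has a conditional density on $[-1,1]$, given its past, with values in $[1/4,3/4]$; that of $X_2$ depends only on $(X_1,A_1)$. For some functions $\nu_1$ and $\nu_2$,
\begin{align*}
E[Y\mid H_2,A_1^*,A_2^*,A_2]&=\nu_2(H_2)+A_2C_2(X_2),\\
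E[\nu_2(H_2)+C_2(X_2)_+\mid X_1,A_1]&=\nu_1(X_1)+A_1C_1(X_1),
\end{align*}
where $C_j(x)=b_j(x-\theta_j)$, $b_j\in[1/10,1/2]$, and $|\theta_j|\le1/2$.
\end{condition}

The regret of a regime $(d_1,d_2)$ is the difference between the optimal value and its value, namely
\begin{equation}\label{eq:two-regret}
E\big[C_1(X_1)\{I(C_1(X_1)>0)-d_1(X_1)\}\big]+E_{d_1}\big[C_2(X_2)\{I(C_2(X_2)>0)-d_2(H_2)\}\big],
\end{equation}
where $E_{d_1}$ denotes expectation when $A_1$ is set to $d_1(X_1)$.

\begin{theorem}\label{thm:two}
Over the laws satisfying Condition~\ref{cond:two}, the minimax regret is $\asymp1/(1+m)$ for all $n\ge1$ and $0\le m\le n$, under both random and targeted validation. The lower bound holds in a known one-parameter family with perfect adherence at stage one, a constant probability of nonadherence at stage two, and a known optimal stage-two rule.
\end{theorem}

In this family the unvalidated data determine the sign of the stage-two effect but not its size. The first treatment changes the distribution of $X_2$, and hence how much the patient stands to gain from the second. The unknown size of that gain shifts the stage-one boundary.

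\section{Discussion}
The value of a validation sample depends on which decision is being learned. For the final decision in our model, an adherence model is unnecessary and additional unvalidated patients continue to reduce the minimax regret. For an earlier decision, even a correct one-parameter adherence model does not in general remove the term of order $1/m$. When a fixed fraction of the study is validated, all of our rates are $1/n$, in agreement with the asymptotic normality established in \citep{SWY}. The distinctions appear only as that fraction becomes small.

These results have limitations. We assume balanced randomization, fixed dimension, a tailoring variable whose coefficient has known sign, and contrasts that do not involve unobserved past treatments. The constants are asymptotic, and we have not assessed them by simulation. They should be expected to be informative only when the bandwidth is small, which requires $m/n$ to be small relative to $\sigma^2b^2$. At the transition $m\asymp n^{1/3}$ for random validation, and in the two-stage model, we determine the order of the minimax regret but not its constant.

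\begin{thebibliography}{99}

\bibitem{Murphy} S.~A. Murphy. Optimal dynamic treatment regimes. \emph{Journal of the Royal Statistical Society, Series B}, 65:331--355, 2003.

\bibitem{Robins} J.~M. Robins. Optimal structural nested models for optimal sequential decisions. In \emph{Proceedings of the Second Seattle Symposium in Biostatistics}, 189--326. Springer, 2004.

\bibitem{SWY} D.~Spicker, M.~P. Wallace, and G.~Y. Yi. Optimal dynamic treatment regime estimation in the presence of nonadherence. \emph{Biometrics}, 81(2):ujaf041, 2025. We refer to the version arXiv:2402.12555.

\bibitem{Azriel} D.~Azriel, Y.~Rinott, and M.~Posch. Optimal designs for the development of personalized treatment rules. arXiv:2102.07093, 2021.

\bibitem{Cui} Y.~Cui and E.~Tchetgen Tchetgen. A semiparametric instrumental variable approach to optimal treatment regimes under endogeneity. \emph{Journal of the American Statistical Association}, 116:162--173, 2021.

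\bibitem{Manski} C.~F. Manski. Maximum score estimation of the stochastic utility model of choice. \emph{Journal of Econometrics}, 3:205--228, 1975.

\bibitem{KimPollard} J.~Kim and D.~Pollard. Cube root asymptotics. \emph{Annals of Statistics}, 18:191--219, 1990.

\bibitem{Kitagawa} T.~Kitagawa and A.~Tetenov. Who should be treated? Empirical welfare maximization methods for treatment choice. \emph{Econometrica}, 86:591--616, 2018.

\bibitem{Horowitz} J.~L. Horowitz. A smoothed maximum score estimator for the binary response model. \emph{Econometrica}, 60:505--531, 1992.

\bibitem{RRZ} J.~M. Robins, A.~Rotnitzky, and L.~P. Zhao. Estimation of regression coefficients when some regressors are not always observed. \emph{Journal of the American Statistical Association}, 89:846--866, 1994.

\bibitem{Tao} R.~Tao, D.~Zeng, and D.-Y. Lin. Optimal designs of two-phase studies. \emph{Journal of the American Statistical Association}, 115:1946--1959, 2020.

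\bibitem{Lotspeich} S.~C. Lotspeich et al. Optimal multi-wave validation of secondary use data with outcome and exposure misclassification. arXiv:2108.13263, 2021.

\bibitem{Surrogate} Semi-supervised policy learning with surrogate outcomes. Preprint, arXiv:2612.49978.

\bibitem{Castro} R.~M. Castro and R.~D. Nowak. Minimax bounds for active learning. \emph{IEEE Transactions on Information Theory}, 54:2339--2353, 2008.

\bibitem{Sacks} J.~Sacks and D.~Ylvisaker. Linear estimation for approximately linear models. \emph{Annals of Statistics}, 6:1122--1137, 1978.

\bibitem{VW} A.~W. van der Vaart and J.~A. Wellner. \emph{Weak Convergence and Empirical Processes}. Springer, 1996.

\bibitem{Bousquet} O.~Bousquet. A Bennett concentration inequality and its application to suprema of empirical processes. \emph{Comptes Rendus Math\'ematique}, 334:495--500, 2002.

\bibitem{GillLevit} R.~D. Gill and B.~Y. Levit. Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. \emph{Bernoulli}, 1:59--79, 1995.

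\end{thebibliography}

\appendix

\section{Proofs of Results}
The positive constants $c$ and $K$ may change from line to line. They depend only on the fixed features of the model and on the auxiliary constants $\eta$ and $\delta_1$. Remainder terms are uniform over the laws under consideration, and $\preceq$ is the positive semidefinite order.

We use two consequences of Condition~\ref{cond:x} repeatedly. First, for $\theta\in\Theta$, the conditional density of $T-\theta\tp Z$ given $Z$ is bounded, is supported in $[-3/2,3/2]$, and equals $f_\theta(Z)+O(|u|)$ at $|u|\le1/2$. Second, if $(b,\theta)$ is the true parameter, then
\begin{equation}\label{eq:quadratic}
\Reg(d_{\theta'})=bE\int_0^{(\theta'-\theta)\tp Z}u f(\theta\tp Z+u\mid Z)\,du
=\frac b2(\theta'-\theta)\tp\Sigma_\theta(\theta'-\theta)\{1+O(|\theta'-\theta|)\}
\end{equation}
as $\theta'\to\theta$. The integral also shows that $\Reg(d_{\theta'})\le K|\theta'-\theta|^2$ for all $\theta'$, and that $\Reg(d_{\theta'})\ge c|\theta'-\theta|^2$ for $\theta'\in\Theta$.

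\begin{proof}[Proof of Proposition~\ref{prop:swy}]
The fit is the least squares regression of $D$ on $(1,T)$, whose errors are independent of $T$ and have variance $\sigma^2$. Hence $\widehat\alpha_0\to\delta$ in probability and $\sqrt m\,\widehat\alpha_1\to N(0,3\sigma^2)$ in distribution. With $S=2A^*-1$, equation~\eqref{eq:swy} reads
\[
\frac1n\sum_iX_i\big[2S_i\{Y_i-\nu(X_i)\}-(S_i+\widehat\alpha_0+\widehat\alpha_1T_i)X_i\tp\psi\big]=0.
\]
Here $E[2S\{Y-\nu(X)\}\mid X]=\delta bT$ and $E[S\mid X]=0$, so $\widehat\psi$ is consistent. The row corresponding to the intercept gives $\widehat\alpha_0\widehat\psi_Z+\widehat\alpha_1\widehat\psi_T/3=O_p(n^{-1/2})$. The estimated threshold is therefore $\theta'=-\widehat\psi_Z/\widehat\psi_T=\widehat\alpha_1/(3\widehat\alpha_0)+O_p(n^{-1/2})$, and $\sqrt m\,\theta'\to N(0,\sigma^2/(3\delta^2))$. With probability tending to one the regret equals $b\theta'^2/4$.
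\end{proof}

\subsection{Two Lemmas}
\begin{lemma}\label{lem:design}
The minimizer $L_\theta$ of \eqref{eq:convex} is unique and continuous in $\theta$, and $c\le g_\theta(Z)\le K$. With $G_\theta=E[f_\theta(Z)g_\theta(Z)ZZ\tp]$, we have
$\gamma_\theta=\tr(\Sigma_\theta^{1/2}L_\theta)=\tr(\Sigma_\theta G_\theta^{-1})$.
\end{lemma}

\begin{proof}
Since $E[ZZ\tp]$ is nonsingular, the function \eqref{eq:convex} is strictly convex, and is coercive uniformly in $\theta$. It is jointly continuous in $(L,\theta)$, so its minimizer is unique and continuous. The first-order condition is $L_\theta G_\theta=\Sigma_\theta^{1/2}$. Thus $L_\theta$ is invertible, and the bounds on $g_\theta$ follow from compactness of $\Theta$ and $1\le|Z|\le K$. Finally, $\gamma_\theta=\tr(L_\theta G_\theta L_\theta\tp)=\tr(\Sigma_\theta^{1/2}L_\theta)$ and $L_\theta=\Sigma_\theta^{1/2}G_\theta^{-1}$.
\end{proof}

The second lemma includes a uniform form of the usual cube-root bound \citep{KimPollard}.

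\begin{lemma}\label{lem:pilot}
The estimators of Step 1 satisfy $\pr(|\widetilde b-b|>x)\le Ke^{-cm_0x^2}$ and $\pr(|\widetilde\theta-\theta|>x)\le Ke^{-cn_0x^3}$ for all $x>0$.
\end{lemma}

\begin{proof}
For the first bound we may take $x\le1$. By \eqref{eq:moments}, $E[X(W-DX\tp\psi)]=0$ and $E[DXX\tp]\succeq\delta E[XX\tp]\succeq cI$. Apply Hoeffding's inequality to the entries of the two corresponding sample averages.

For the second, let $\phi_{\theta'}=W\{d_{\theta'}(X)-d_\theta(X)\}$. For $\theta'\in\Theta$, \eqref{eq:moments} gives $E\phi_{\theta'}\le-\delta\Reg(d_{\theta'})\le-c_1|\theta'-\theta|^2$, with $c_1>0$. For $0<y\le\operatorname{diam}\Theta$, let $M_y$ be the supremum, over $|\theta'-\theta|<3y$, of the absolute difference between the pilot average of $\phi_{\theta'}$ and its mean. These functions form a VC-subgraph class with envelope $I(|T-\theta\tp Z|\le Ky)$, whose second moment is at most $Ky$. The maximal inequality for such classes \citep[Theorem 2.14.1]{VW} gives $EM_y\le K\sqrt{y/n_0}$. Talagrand's inequality \citep{Bousquet}, for functions bounded by one with variance at most $Ky$, gives
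\[
\pr(M_y\ge2EM_y+z)\le\exp\{-cn_0z^2/(y+z)\},\qquad z>0.
\]
The event $y<|\widetilde\theta-\theta|\le2y$ implies $M_y\ge c_1y^2$. When $n_0y^3$ exceeds a large constant, taking $z=c_1y^2/2$ bounds its probability by $e^{-cn_0y^3}$. Sum over $y=x,2x,4x,\dots$, and enlarge $K$ to cover bounded values of $n_0x^3$.
\end{proof}

\subsection{The Lower Bounds in \eqref{eq:random} and \eqref{eq:targeted}}\label{sec:lower}
We move the boundary and simultaneously perturb adherence, so that the move is nearly invisible outside a narrow window.

\paragraph{A parametric subfamily.}
Fix $\theta_0$ in the interior of $\Theta$ and $\delta_1\in(\delta,1)$. Put $b=b_{\min}$, $\sigma_1^2=1-\delta_1^2$, $U=T-\theta_0\tp Z$, $\Sigma=\Sigma_{\theta_0}$, and $g=g_{\theta_0}(Z)$. In this subsection define, for random and targeted validation respectively,
\begin{align*}
h&=\Big(\frac{m}{n\sigma_1^2b^2}\Big)^{1/2},& \omega&=\frac{h^2}{h^2+U^2},& a&=\frac{\delta_1U}{h^2+U^2}Z;\\
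h&=\Big(\frac{3m}{n\sigma_1^2b^2\gamma_{\theta_0}}\Big)^{1/3},& \omega&=\Big(1-\frac{|U|}{hg}\Big)_+,& a&=\frac{\delta_1\sgn(U)}{\max(|U|,hg)}Z.
\end{align*}
In both cases $h\to0$, $nh^3\to\infty$, and
\begin{equation}\label{eq:a}
Ua=\delta_1(1-\omega)Z,\qquad |a|\le K/(h+|U|).
\end{equation}
Integration gives $E|a|^2\le K/h$, $E|a|\le K\log(1/h)$, $E\omega^2\le Kh$, and $E[\omega^2U^2]\le Kh^3$. Since $nh^3\to\infty$, we can choose $r$ with
\begin{equation}\label{eq:r}
r/h\to0,\qquad nhr^2\to\infty.
\end{equation}
For $t\in\mathbb{R}^p$ with $|t|\le r$, let $\Delta_t=\delta_1+t\tp a$ and $C_t=b(U-t\tp Z)$. Then $\Delta_t\to\delta_1$ uniformly, and for large $n$ we have $\theta_0+t\in\Theta$ and $|C_t|\le3/4$.

Given $X$, draw independently a fair coin $A^*$ and variables $D,B\in\{-1,1\}$ with means $\Delta_t$ and $C_t$. Define $A$ and $Y$ by
\[
2A-1=(2A^*-1)D,\qquad 2Y-1=(2A-1)B.
\]
Then $E[Y\mid X,A^*,A]=(1-C_t)/2+AC_t$, and for large $n$ this law belongs to $\mathcal{P}$, with boundary parameter $\theta_0+t$. Also $W=DB$. An unvalidated record is equivalent to $(X,A^*,W)$, and validation reveals $D$.

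\paragraph{Fisher information.}
Regard any random seed used by the analyst as part of the data. For every design, the likelihood is proportional, as a function of $t$, to
\[
\prod_{i=1}^n\pr_t(W_i\mid X_i)\prod_{i\text{ validated}}\pr_t(D_i\mid X_i,W_i).
\]
Given all unvalidated records, the $D_i$ are independent. The scores of successive validations are therefore martingale differences, and the Fisher information is
\[
\mathcal{I}(t)=nE[\mathcal{I}_1(X)]+E_t\sum_{i\text{ validated}}\mathcal{I}_2(X_i,W_i),
\]
where $\mathcal{I}_1$ and $\mathcal{I}_2$ are the conditional informations in $W$ given $X$ and in $D$ given $(X,W)$.

Since $W$ is a sign with mean $\Delta_tC_t$, we have $\mathcal{I}_1=\nabla(\Delta_tC_t)\nabla(\Delta_tC_t)\tp/(1-\Delta_t^2C_t^2)$. By \eqref{eq:a},
\[
\nabla(\Delta_tC_t)=b(U-t\tp Z)a-b(\delta_1+t\tp a)Z=-b\delta_1\omega Z+O(r|a|).
\]
Moreover $(1-\Delta_t^2C_t^2)^{-1}=1+O(U^2+r^2)$ and $r^2E|a|^2=o(h)$. The Cauchy--Schwarz inequality then gives
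\begin{equation}\label{eq:i1}
E\mathcal{I}_1=b^2\delta_1^2E[\omega^2ZZ\tp]+o(h).
\end{equation}
Next, $\pr_t(D,W\mid X)=(1+D\Delta_t)(1+DWC_t)/4$. Given $(X,W)$, the law of $D$ is thus proportional to $e^{D\zeta}$, where $\zeta=\artanh\Delta_t+W\artanh C_t$. Consequently
\[
\mathcal{I}_2=\frac{(1-\Delta_t^2)(1-C_t^2)}{(1+W\Delta_tC_t)^2}\nabla\zeta\,\nabla\zeta\tp,\qquad \nabla\zeta=\frac{a}{1-\Delta_t^2}-\frac{WbZ}{1-C_t^2}.
\]
The scalar factor is $(1-\Delta_t^2)\{1+O(|C_t|)\}$, and $|C_t||a|\le K$ by \eqref{eq:a}. Hence, for every value of $(X,W)$,
\begin{equation}\label{eq:i2}
\mathcal{I}_2\preceq\{1+o(1)\}\sigma_1^{-2}aa\tp+K(1+|a|)I.
\end{equation}

For random validation, $m\sigma_1^{-2}aa\tp=nb^2\delta_1^2\omega(1-\omega)ZZ\tp$ and $mE(1+|a|)=O(nh^2\log(1/h))=o(nh)$. Combining \eqref{eq:i1} and \eqref{eq:i2}, and using $\int h^2(h^2+u^2)^{-1}du=\pi h$, we obtain
\begin{equation}\label{eq:info-random}
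\mathcal{I}(t)\preceq nb^2\delta_1^2E[\omega ZZ\tp]+o(nh)I\preceq\{1+o(1)\}\pi nhb^2\delta_1^2\Sigma.
\end{equation}

For targeted validation, $|L_{\theta_0}a|\le\delta_1/h$ for every patient, which bounds the information whichever patients are chosen. Also $E[\omega^2g^2]=\frac23h\gamma_{\theta_0}+o(h)$ and $m\sup(1+|a|)=O(nh^2)$. Therefore, for every design,
\begin{equation}\label{eq:info-targeted}
\tr\{L_{\theta_0}\mathcal{I}(t)L_{\theta_0}\tp\}\le\frac23nhb^2\delta_1^2\gamma_{\theta_0}+\frac{m\delta_1^2}{\sigma_1^2h^2}+o(nh)=\{1+o(1)\}nhb^2\delta_1^2\gamma_{\theta_0}.
\end{equation}

\paragraph{From information to regret.}
Give $t$ the prior density proportional to $(1-|t|^2/r^2)_+^2$. Its Fisher information is $O(r^{-2})=o(nh)$. Let $\widehat t$ be the posterior mean. Up to a term not involving $d$, the posterior expected regret of a rule $d$ is $-E_X[d(X)b(U-\widehat t\tp Z)]$. Among all rules, it is therefore minimized by $d_{\theta_0+\widehat t}$. Since $|\widehat t|\le r$, \eqref{eq:quadratic} shows that the worst-case regret of any rule is at least
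\[
\{1+o(1)\}\frac b2E[(\widehat t-t)\tp\Sigma(\widehat t-t)].
\]
We bound this by the van Trees argument \citep{GillLevit}. Let $\ell$ be the gradient in $t$ of the log joint density of $t$ and the data. Integration by parts gives $E[(\widehat t-t)\ell\tp]=I$, and $E[\ell\ell\tp]=E\mathcal{I}(t)+o(nh)$. For any fixed nonzero matrix $L$, the Cauchy--Schwarz inequality applied to $\Sigma^{1/2}(\widehat t-t)$ and $L\ell$ gives
\[
E[(\widehat t-t)\tp\Sigma(\widehat t-t)]\ge\frac{\{\tr(\Sigma^{1/2}L)\}^2}{E\tr\{L\mathcal{I}(t)L\tp\}+o(nh)}.
\]
Use $L=\Sigma^{-1/2}$ with \eqref{eq:info-random}, and $L=L_{\theta_0}$ with \eqref{eq:info-targeted} and Lemma~\ref{lem:design}. Up to factors $1+o(1)$, the resulting lower bounds on the regret are
\[
\frac{p}{2\pi nhb\delta_1^2}=\frac{p\,\sigma_1}{2\pi\delta_1^2\sqrt{nm}}
\qquad\text{and}\qquad
\frac{\gamma_{\theta_0}}{2nhb\delta_1^2}=\frac{\gamma_{\theta_0}^{4/3}}{2\delta_1^2}\Big(\frac{\sigma_1^2}{3b_{\min}n^2m}\Big)^{1/3}.
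\]
Let $\delta_1\downarrow\delta$ and take the supremum over $\theta_0$, using continuity of $\gamma_\theta$. \qed

\subsection{The Upper Bounds in \eqref{eq:random} and \eqref{eq:targeted}}
We analyze the procedure of Section~\ref{sec:estimator} for fixed $\eta$, with $\omega$ and $\rho$ as defined there. Now let $h=(m/n)^{1/2}$ for random validation and $h=(m/n)^{1/3}$ for targeted validation. In both cases $\widetilde h\asymp h\to0$, and $N=nh^3$ satisfies $N\to\infty$ and $N\le m$. The regret we are aiming for has order $1/(nh)=h^2/N$. Put $\tau=N^{-3/10}$.

\paragraph{Negligible events.}
The returned value is always within $\widetilde h$ of $\widetilde\theta$, so its regret is at most $K(h^2+|\widetilde\theta-\theta|^2)$. Lemma~\ref{lem:pilot} gives $E|\widetilde\theta-\theta|^4\le Kn^{-4/3}\le Kh^4$. By the Cauchy--Schwarz inequality, any event of probability at most $K\exp(-cN^{1/10})$ contributes $o(1/(nh))$ to the expected regret. Call such an event negligible.

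By Lemma~\ref{lem:pilot}, the failure of
\begin{equation}\label{eq:good}
|\widetilde\theta-\theta|\le\tau h,\qquad |\widetilde b-b|\le\tau
\end{equation}
is negligible. From now on we condition on pilot data satisfying \eqref{eq:good}. The remaining records, together with their indicators $R_i$, are then independent and identically distributed, and $R_i$ is independent of $(W_i,D_i)$ given $X_i$.

We have $n_1E\rho=m_1\{1+o(1)\}$. For the targeted design this follows from $\int(|u|+\eta k)(k-|u|)_+du=(1+3\eta)k^3/3$. A binomial tail bound shows that the budget is exceeded with probability at most $Ke^{-cm}$, which is also negligible.

\paragraph{Rescaling.}
Let $w=h^{1/2}$ for random validation and $w=h$ for targeted validation. Put $\xi=(Z\tp,\widetilde U/w)\tp$ and write $X\tp\psi=\xi\tp\beta$. The first $p$ coordinates of $\beta$ are $\beta_Z=\psi_Z+\psi_T\widetilde\theta$, with true value $b(\widetilde\theta-\theta)$. Where $\omega>0$, the definitions \eqref{eq:weights-random} and \eqref{eq:weights-targeted} give
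\begin{equation}\label{eq:weight-facts}
\omega\Big(1+\frac{\sigma^2\widetilde b^2\widetilde U^2}{\rho}\Big)\le1,\qquad
\frac\omega\rho\le\frac{\omega|\xi|^2}{\rho}\le\frac K{h^2},\qquad \omega|\widetilde U|\le Kh.
\end{equation}
In the random case the first bound is an equality, $\omega|\xi|^2\le K$, and $\rho\asymp h^2$. In the targeted case $|\xi|\le K$ and $\sigma^2\widetilde b^2\omega/\rho=1/\{k(|\widetilde U|+\eta k)\}$.

Let $J_0=E[\omega\xi\xi\tp]$. Its upper left $p\times p$ block is $\pi\widetilde h\Sigma_{\widetilde\theta}+o(h)$ in the random case and $\widetilde hG_{\widetilde\theta}+o(h)$ in the targeted case. Its last diagonal entry, $E[\omega\widetilde U^2]/w^2$, is $\asymp h$ in both. Its off-diagonal block is $O(h^{3/2}\log(1/h))$ in the random case. In the targeted case that block is $O(h^2)$, because $\omega$ is even in $\widetilde U$ and the density is Lipschitz. Thus $chI\preceq J_0\preceq KhI$. Writing $(J_0^{-1})_{ZZ}$ for the upper left block of the inverse, and using Lemma~\ref{lem:design},
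\begin{equation}\label{eq:trace}
\tr\{\Sigma_\theta(J_0^{-1})_{ZZ}\}\sim
\begin{cases}
p/(\pi\widetilde h)&\text{for random validation},\\
\gamma_{\widetilde\theta}/\widetilde h&\text{for targeted validation}.
\end{cases}
\end{equation}

\paragraph{The estimating equation.}
Equation~\eqref{eq:estimator} is equivalent to $\widehat J(\widehat\beta-\beta)=\overline S$, where
\[
\widehat J=\frac1{n_1}\sum_i\omega_i\widehat D_i\xi_i\xi_i\tp,\qquad \overline S=\frac1{n_1}\sum_i\omega_i\xi_i\{W_i-\widehat D_iC(X_i)\}.
\]
By \eqref{eq:moments}, $E[\widehat D\mid X]=\Delta$ and $E[\widehat D^2\mid X]\le2\delta\Delta-\delta^2+\sigma^2/\rho\le1+\sigma^2/\rho$. Hence $E\overline S=0$, and $J=E\widehat J=E[\omega\Delta\xi\xi\tp]$ satisfies $\delta J_0\preceq J\preceq J_0$. By \eqref{eq:weight-facts}, the entries of $\omega\widehat D\xi\xi\tp$ are bounded by $K/h^2$ and have second moments at most $Kh^{-2}\tr J_0\le K/h$. Bernstein's inequality gives
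\[
\pr(\|\widehat J-J\|>\tau h)\le K\exp(-cN\tau^2).
\]
Outside a negligible event, therefore, $\widehat J$ is invertible and $\|\widehat J^{-1}-J^{-1}\|\le K\tau/h$.

Since $|W|\le1$, $|E[W\widehat D\mid X]|=|E[WD\mid X]|\le1$, and $|C|\le1$,
\[
E[(W-\widehat DC)^2\mid X]\le1+3|C|+\sigma^2C^2/\rho.
\]
From \eqref{eq:good}, $|C|\le(1+K\tau)\widetilde b|\widetilde U|+K\tau h$, and so $C^2\le(1+K\tau)\widetilde b^2\widetilde U^2+K\tau h^2$. The three bounds in \eqref{eq:weight-facts} now give $\omega E[(W-\widehat DC)^2\mid X]\le1+K(\tau+h)$. It follows that
\begin{equation}\label{eq:variance}
E[\overline S\,\overline S\tp]\preceq\frac{1+o(1)}{n_1}J_0,\qquad
E[J^{-1}\overline S\,\overline S\tp J^{-1}]\preceq\frac{1+o(1)}{n_1\delta^2}J_0^{-1},
\end{equation}
where the second bound uses $J^{-1}J_0J^{-1}\preceq\delta^{-1}J^{-1}\preceq\delta^{-2}J_0^{-1}$.

\paragraph{The regret.}
Outside the negligible events,
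\[
\widehat\theta-\theta=\Big(1-\frac b{\widetilde b}\Big)(\widetilde\theta-\theta)-\frac{(\widehat J^{-1}\overline S)_Z}{\widetilde b}
=-\frac{(J^{-1}\overline S)_Z}{\widetilde b}+O\Big(\tau^2h+\frac{\tau|\overline S|}{h}\Big).
\]
The remainder has second moment $O(\tau^4h^2+\tau^2/(nh))=o(1/(nh))$, because $N\tau^4\to0$. If Step 3 rejects $\widehat\theta$, then $|\widehat\theta-\theta|\ge\widetilde h-\tau h$ whereas $|\widetilde\theta-\theta|\le\tau h$. For large $n$, returning $\widetilde\theta$ then reduces the quadratic form in \eqref{eq:quadratic}. The returned value is within $Kh$ of $\theta$, so that expansion applies to it. With \eqref{eq:variance}, the expected regret off the negligible events is at most
\[
\frac{1+o(1)}{2\widetilde b\delta^2n_1}\tr\{\Sigma_\theta(J_0^{-1})_{ZZ}\}.
\]
By \eqref{eq:trace} and the definitions of $\widetilde h$, this is at most $1+o(1)$ times
\[
\frac{p\,\sigma}{2\pi\delta^2\sqrt{n_1m_1}}\qquad\text{or}\qquad\frac{\gamma^{4/3}}{2\delta^2}\Big\{\frac{(1+3\eta)\sigma^2}{3b_{\min}n_1^2m_1}\Big\}^{1/3},
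\]
respectively. These bounds are uniform over $\mathcal{P}$ and over pilot data satisfying \eqref{eq:good}. Letting $\eta\downarrow0$ completes the proofs of \eqref{eq:random} and \eqref{eq:targeted}. \qed

\subsection{The Remaining Results}
\begin{proof}[Proof of the order statements in Theorems~\ref{thm:random} and \ref{thm:targeted}]
Both minimax regrets are nonincreasing in $m$, and in $n$ for fixed $m$, since information can be discarded. Lemma~\ref{lem:pilot}, applied to all $n$ patients with no validation, bounds both by $Kn^{-2/3}$.

Because \eqref{eq:random} holds along every admissible sequence, there is an integer $K_0$ such that its two sides are within a factor of two whenever $K_0n^{1/3}\le m\le n/K_0$. Take $n$ large. For smaller $m$, use $\Rran(n,\lceil K_0n^{1/3}\rceil)\le\Rran(n,m)\le Kn^{-2/3}$. For larger $m$, use $\Rran(K_0n,n)\le\Rran(n,m)\le\Rran(n,\lfloor n/K_0\rfloor)$, where both outer terms have order $1/n$. For the finitely many remaining $n$, the regret is at most one and is positive by monotonicity. The same argument applies to $\Rtar$, starting from the range $K_0\le m\le n/K_0$.
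\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:smooth}]
The upper bound is inherited from $\mathcal{P}$. In Section~\ref{sec:lower}, the perturbation for random validation is $t\tp a=\delta_1(t\tp Z)h^{-1}\varphi(U/h)$, where $\varphi(u)=u/(1+u^2)$ has bounded derivatives of every order. The partial derivatives of $t\tp a$ of order at most $s$ are thus $O(rh^{-1-s})$. The hypothesis on $m$ says that $nh^{2s+3}\to\infty$. The choice $r=h^{1+s}(nh^{2s+3})^{-1/4}$ satisfies \eqref{eq:r} and makes these derivatives tend to zero. The subfamily then lies in the restricted model for large $n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
It suffices to prove the lower bound for targeted validation and the upper bound for random validation.

For the lower bound, fix $\delta_1\in(\delta,1)$ and let $t$ range over a small interval about zero. Let $X_1$ be uniform and $A_1=A_1^*$. Let $X_2$ have density $1/2$ if $A_1=0$, and density $1/4+|x|/2$ if $A_1=1$. The corresponding means of $|X_2|$ are $1/2$ and $7/12$. Independently of the past, let $A_2\ne A_2^*$ with probability $(1-\Delta_t)/2$, where $\Delta_t=\delta_1/(1+5t)$. Let $Y$ be Bernoulli with conditional mean
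\[
\frac12+\Big(A_1-\frac12\Big)\Big(\frac{X_1}5-\frac1{120}\Big)+\Big(A_2-\frac12\Big)\Big(\frac15+t\Big)X_2.
\]
Then $C_2(x)=(1/5+t)x$. Optimal treatment at stage two makes the last term $(1/5+t)|X_2|/2$, so
\[
C_1(x)=\frac x5-\frac1{120}+\frac12\Big(\frac15+t\Big)\Big(\frac7{12}-\frac12\Big)=\frac x5+\frac t{24}.
\]
For small $|t|$, Condition~\ref{cond:two} holds and the mean of $Y$ lies in $[1/4,3/4]$.

Averaging over $A_2$ replaces the last term in the mean of $Y$ by $(A_2^*-1/2)\delta_1X_2/5$. Since $Y$ is binary, the law of an unvalidated record does not depend on $t$. Given such a record, the probability that $A_2=1$ is Lipschitz in $t$ and bounded away from zero and one, uniformly in the record. By the chain rule, the Kullback--Leibler divergence between the laws of all the analyst's data under $t$ and $-t$ is at most $Kmt^2$, for every $n$ and every design. Take $t=c(1+m)^{-1/2}$ with $c$ small. By Pinsker's inequality the total variation distance is then at most $1/2$.

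The optimal stage-one rules under $t$ and $-t$ disagree on $|x|<5t/24$. Both terms of \eqref{eq:two-regret} are nonnegative, so for every regime the sum of its two regrets is at least
\[
\frac12\int_{|x|<5t/24}\Big(\frac t{24}-\frac{|x|}5\Big)dx=\frac{5t^2}{1152}.
\]
Integrating against the minimum of the two data densities shows that one of the two expected regrets is at least a quarter of this amount, which is of order $1/(1+m)$.

For the upper bound we may assume $m\ge1$, and we use only the validated patients. Write $F_j=(X_j,1)\tp$, $C_j=F_j\tp\psi_j$, and $D_j=(2A_j^*-1)(2A_j-1)$. Define
\[
W_2=(2A_2^*-1)(2Y-1),\qquad W_1(\psi)=(2A_1^*-1)\big[2\{Y+(F_2\tp\psi)_+-A_2F_2\tp\psi\}-1\big].
\]
With $W_1=W_1(\psi_2)$, Condition~\ref{cond:two} gives $E[F_j(W_j-D_jF_j\tp\psi_j)]=0$ and $E[D_jF_jF_j\tp]\succeq\delta E[F_jF_j\tp]\succeq cI$ for $j=1,2$. Solve the sample version of the equation for $j=2$, and then that for $j=1$ using $W_1(\widehat\psi_2)$. Project each solution onto its compact convex parameter set, taking a fixed point of that set if the system is singular. By Hoeffding's inequality, both sample matrices have inverses of norm at most $K$, except with probability $Ke^{-cm}$. All summands are bounded and $W_1(\psi)$ is Lipschitz in $\psi$. Hence
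\[
E|\widehat\psi_2-\psi_2|^2\le K/m,\qquad E|\widehat\psi_1-\psi_1|^2\le K/m+KE|\widehat\psi_2-\psi_2|^2\le K/m.
\]
The fitted rule at stage $j$ can err only where $|C_j(X_j)|\le K|\widehat\psi_j-\psi_j|$. The conditional densities are bounded and $b_j\ge1/10$, so \eqref{eq:two-regret} is at most $K\sum_j|\widehat\psi_j-\psi_j|^2$. Taking expectations completes the proof.
\end{proof}

\end{document}
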